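# Optimal LQ Control under Delay-dependent Costly Information with a State-aware Switch

Claude

*Autonomous unpublished manuscript*

**Abstract.** A networked control system may buy low latency for some of its measurements and let the others travel slowly. Maity, Mamduhi, Hirche, Johansson and Baras showed that LQG control and link selection separate if the unit that selects the link knows no more than the controller. In this article that unit may observe the state, so that the absence of a packet is informative. We consider a finite horizon, exact state measurements, and lossless links with deterministic delays $1,\dots,D$ and fixed prices. For every linear plant with $m$ inputs and independent zero-mean disturbances of finite variance, we construct a globally optimal pair of policies. It is obtained from the Riccati equation and a dynamic program on $\mathbb R^{m(D-1)}$, and its control law is certainty equivalent. Under Gaussian noise, the usual linear predictor remains optimal for $D=2$. For every $D\ge3$, it is strictly suboptimal for some scalar Gaussian plants and prices. For the original information structure, we show that the mixed integer switching problem has an exact linear relaxation and is solved in $O(TD)$ operations, where $T$ is the horizon.

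## I. Introduction

When a network offers several latencies at different prices, the delay in a feedback loop becomes part of the design. Maity *et al.* [1] formulated this problem for a single networked control system (NCS) with Gaussian noise. They proved that the optimal control is certainty equivalent, with a linear predictor driven by the freshest packet, and that the links can be chosen offline by a mixed integer linear program (MILP). The model was extended to several loops in [2]. In both works the link is chosen without knowledge of the current state, so the switch cannot reserve the expensive links for large disturbances.

State-dependent transmission is well studied for a single link. Certainty equivalence was established in [3], [4]. This leaves a joint design of scheduler and estimator, in which silence carries information. Threshold rules and linear predictors solve that problem for scalar and certain isotropic sources with symmetric unimodal noise [5], [6]. Vector Gauss–Markov plants are studied in [7], and scalar plants with one fixed delay in [8]. Estimators that exploit silence have been designed by iteration [9], by learning [10], and for finite state spaces [11]. The common information approach [12] is general, but its dynamic program runs over probability measures.

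Less is known about a choice among links. For a memoryless source and channels of different quality, symmetric rules can be suboptimal [13]. The closest model with unequal delays is that of Dutta, Singh and Bhatnagar [14], who schedule a scalar source over a fast lossy channel and a slow reliable one. Their estimator is fixed to be the linear predictor, and packets cannot overtake each other.

In this article we solve the problem of [1] for a switch that observes the state, without assuming Gaussian or symmetric noise and without restricting the estimator. Theorem 1 reduces the joint design exactly to a dynamic program whose dimension does not depend on the order of the plant or on the horizon. It also shows that no coding of the packets improves on sending the state itself. To our knowledge, this is the first such solution for links of unequal delay. Theorem 2 shows that the linear predictor is optimal for all Gaussian plants and prices only when there are at most two links. Theorem 3 returns to the information structure of [1] and replaces its MILP by a linear-time recursion.

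## II. Problem Formulation

Consider the plant
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^m, \tag{1}$$
over a horizon $T\ge2$. Put $w_{-1}=x_0$, $x_{-1}=0$ and $u_{-1}=0$. The vectors $w_{-1},\dots,w_{T-1}$ are independent, with zero means and finite covariances $W_k$. Their distributions are known and otherwise arbitrary. Let $\mathcal F_k=\sigma(w_{-1},\dots,w_{k-1})$, with $\mathcal F_{-1}$ trivial.

There are $D\ge2$ links. Link $i$ has delay $i$ and price $\lambda_i$, where $\lambda_1>\dots>\lambda_D>0$. Write $\Lambda=[\lambda_1,\dots,\lambda_D]^\top$ and $\mu_i=\lambda_i-\lambda_D$. At time $k$ the switch chooses $\theta_k\in\{0,1\}^D$ with
$$\textstyle\sum_{i=1}^D\theta_k^i\ge1. \tag{2}$$
If $\theta^i_k=1$, the packet $(k,i,x_k)$ reaches the controller at time $k+i$. We call $k$ its *stamp* and $x_k$ its *payload*. Let $d_k=\min\{i:\theta_k^i=1\}$, with $d_{-1}=1$.

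Let $Y_t$ be the list of packets delivered up to time $t$. Let $\sigma_t$ be the largest stamp in $Y_t$, with $\sigma_t=-1$ if the list is empty. By (2), $1\le t-\sigma_t\le D$. A control policy is a sequence of Borel maps $u_t=g_t(Y_t)$. Arrival times and past inputs are functions of $Y_t$. We distinguish two kinds of switch.

- A *blind* switch chooses $\theta_k$ as a Borel function of $Y_k$.
- An *informed* switch may choose any $\mathcal F_k$-measurable $\theta_k$.

A switch that observes $x_0,\dots,x_k$ is informed, since it can reproduce the inputs and recover the disturbances. The two policies jointly minimize
$$J=\mathsf E\Big[\sum_{t=0}^{T-1}\big(x_t^\top Q_1x_t+u_t^\top Ru_t+\theta_t^\top\Lambda\big)+x_T^\top Q_2x_T\Big], \tag{3}$$
where $Q_1,Q_2\succeq0$ and $R\succ0$.

**Remark 1.** The policies of [1] are blind, and every blind switch is informed. In [1] the controller is also told $\theta_k$, which is redundant for a blind switch. For an informed switch, this announcement would be a free channel of zero delay, and we do not allow it. The controller learns of a decision only from arrivals and their absence.

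## III. Optimal Strategies for Control & Switching

Let $P_T=Q_2$, and for $t<T$ define
$$\Gamma_t=R+B^\top P_{t+1}B,\quad L_t=\Gamma_t^{-1}B^\top P_{t+1}A,\quad P_t=Q_1+A^\top P_{t+1}A-K_t^\top K_t, \tag{4}$$
where $K_t=\Gamma_t^{1/2}L_t$. For $t\ge T$, set $\Gamma_t=I$ and $L_t=K_t=0$. The *residual* at time $t$ is $\varepsilon_t=\Gamma_t^{1/2}(u_t+L_tx_t)$.

The cost is infinite unless the inputs are square integrable. For such inputs, the usual completion of squares gives
$$J=c_0+\mathsf E\sum_{t=0}^{T-1}\big(|\varepsilon_t|^2+\theta_t^\top\Lambda\big),\qquad c_0=\sum_{t=0}^T\operatorname{tr}(P_tW_{t-1}). \tag{5}$$
Put $c_1=c_0+\sum_{t=0}^{T-1}\operatorname{tr}(K_tW_{t-1}K_t^\top)$. The linear prediction of $x_t$ from $x_s$ is
$$\tilde x_{t|s}=A^{t-s}x_s+\sum_{r=s}^{t-1}A^{t-1-r}Bu_r. \tag{6}$$
We call $u_t=-L_t\tilde x_{t|\sigma_t}$ the *predictor controller*. It is the optimal controller of [1].

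### A. Optimal Strategies with an Informed Switch

Let $q=(q_1,\dots,q_{D-1})$ and $z=(z_1,\dots,z_D)$ have entries in $\mathbb R^m$. Starting from $V_{T-1}\equiv\lambda_D$, define for $k=T-2,\dots,-1$
$$H_k(z)=|z_1|^2+\mathsf E\,V_{k+1}\big(z_2+K_{k+2}Aw_k,\ \dots,\ z_D+K_{k+D}A^{D-1}w_k\big), \tag{7}$$
$$H_k^i(z_1,\dots,z_{i-1})=\min_{z_i,\dots,z_D}H_k(z),\qquad V_k(q)=\min_{1\le i\le D}\big\{\lambda_i+H_k^i(q_1,\dots,q_{i-1})\big\}. \tag{8}$$
In particular, $H_k^1$ is a number. The entry $q_j$ will be the residual predicted for time $k+j$ if the controller receives only packets that have already been sent. Buying link $i$ allows the entries from position $i$ onward to be rewritten.

**Proposition 1.** The functions $V_k$ are bounded and continuous, and $H_k$ and $H_k^i$ are continuous. There are Borel maps $\eta_k^i$ that extend each $(z_1,\dots,z_{i-1})$ to a vector $z$ attaining the first minimum in (8).

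*Proof:* See Appendix VII-A.

**Theorem 1.** Consider the problem of Section II with an informed switch.

(a) The optimal cost is $J^*=c_1+H_{-1}^1$. No lower cost is possible even if the payload $x_k$ is replaced by an arbitrary $\mathcal F_k$-measurable vector.

(b) The following pair is optimal. The switch starts from $z^{-1}=\eta_{-1}^1$. At time $k\le T-2$ it computes
$$q_j^k=z_{j+1}^{k-1}+K_{k+j}A^jw_{k-1},\qquad j=1,\dots,D-1, \tag{9}$$
selects one link $d_k$ attaining $V_k(q^k)$, with ties broken by any Borel rule, and sets
$$z^k=\eta_k^{d_k}(q_1^k,\dots,q^k_{d_k-1}). \tag{10}$$
At time $T-1$ it selects link $D$. With $s=\sigma_t$ and $i=d_s$, the controller applies
$$u_t=-L_t\tilde x_{t|s}+\Gamma_t^{-1/2}\big[\eta_s^i(\tilde q_1,\dots,\tilde q_{i-1})\big]_{t-s},\qquad \tilde q_j=\Gamma_{s+j}^{1/2}\big(u_{s+j}+L_{s+j}\tilde x_{s+j|s}\big). \tag{11}$$

(c) Every optimal pair is certainty equivalent. With $e_t=x_t-\mathsf E[x_t|Y_t]$, it satisfies
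$$u_t=-L_t\,\mathsf E[x_t|Y_t]\ \text{ a.s.},\qquad J^*=c_0+\mathsf E\sum_{t=0}^{T-1}\big(|K_te_t|^2+\theta_t^\top\Lambda\big). \tag{12}$$

*Proof:* See Appendix VII-C.

Part (c) is the conclusion of [1, Theorem 1], now for an informed switch. Its single-link counterpart is known [3], [4]. Certainty equivalence alone determines neither the switch nor the conditional mean, and parts (a) and (b) complete the design. Since $s+i\le t$, the law (11) uses only the freshest packet and the controller's own past inputs. Its second term is the exact correction for silence.

The proof rests on the following notion.

**Definition 1.** A *plan* for a pair of policies is a family of $\mathcal F_k$-measurable input sequences $p^k=(p^k_{k+1},\dots,p^k_{k+D})$, $-1\le k\le T-2$, such that
$$u_{k+1}=p^k_{k+1},\qquad p_t^k=p_t^{k-1}\quad\text{for }k<t<k+d_k. \tag{13}$$

Given candidate inputs $v_1,v_2,\dots$ for times $k+1,k+2,\dots$, let $\xi_1=Ax_k+Bu_k$ and $\xi_{j+1}=A\xi_j+Bv_j$. Their *predicted residuals* at time $k$ are $\Gamma_{k+j}^{1/2}(v_j+L_{k+j}\xi_j)$. For fixed $(x_k,u_k)$, the map from inputs to predicted residuals is a triangular affine bijection.

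For a plan, let $z^k$ and $q^k$ denote the predicted residuals at time $k$ of $p^k$ and of $(p_{k+1}^{k-1},\dots,p^{k-1}_{k+D-1})$, respectively.

**Proposition 2.** (a) Every pair of policies, with arbitrary $\mathcal F_k$-measurable payloads, has a plan.

(b) Let $\eta_k^i$ be any Borel maps that extend $(z_1,\dots,z_{i-1})$ to $D$ entries. With payloads $x_k$ and any informed switch, the controller (11) has a plan that satisfies $z^{-1}=\eta^1_{-1}$ and (10).

*Proof:* See Appendix VII-B.

**Remark 2.** Buffered input sequences are familiar from packetized predictive control [15], and the estimates used during silence are treated as design variables in [9]. Proposition 2 shows that such sequences describe *every* policy in the present problem, and that the optimal sequences need not be transmitted.

### B. Optimality of the Linear Predictor

The predictor controller is (11) with every rewritten entry equal to zero. In view of [5], [8], one might expect it to be optimal at least for scalar Gaussian plants. This depends on the number of links.

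**Theorem 2.** Let the switch be informed and let all $w_k$ be Gaussian.

(a) Let $D=2$, with $n$ and $m$ arbitrary. Then the predictor controller is optimal together with the switch that uses link 1 if $|K_{k+1}Aw_{k-1}|^2>\mu_1$, and link 2 otherwise.

(b) Let $D\ge3$, $T\ge2D-2$, $n=m=1$, $AB\ne0$, $Q_2>0$, and $W_k>0$ for all $k$. Suppose that
$$\lambda_1-\lambda_{D-1}<\delta:=\min_{0\le r\le T-3}\mathsf E\min\{\mu_1,(K_{r+2}Aw_r)^2\}. \tag{14}$$
Then the infimum of $J$ over all informed switches, under the predictor controller, is strictly larger than $J^*$.

*Proof:* See Appendix VII-D.

Since $\delta$ is positive and does not depend on $\lambda_2,\dots,\lambda_{D-1}$, condition (14) holds whenever these prices are close enough to $\lambda_1$. The reason for (b) is that silence on the fast link bounds sums of old and new disturbances. Once a slow packet reveals the old ones, the bounds on the new ones are no longer centered at zero.

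### C. Optimal Switching without State Information

For $-1\le s<t$, define
$$f_t(s)=\sum_{j=s}^{t-1}\operatorname{tr}\big(K_tA^{t-1-j}W_j(K_tA^{t-1-j})^\top\big), \tag{15}$$
which is nonincreasing in $s$. Let $\tau_t=\min\{D,t+1\}$. With these cost coefficients, and up to the constant $T\lambda_D$, the linear relaxation of the MILP in [1] is
$$\begin{aligned}\min_{\theta,b\ge0}\quad&\sum_{t=0}^{T-1}\Big[\sum_{l=1}^D\mu_l\theta_t^l+\sum_{i=1}^{\tau_t}f_t(t-i)\,b_{i,t}\Big]\\ \text{subject to}\quad&\sum_{l=1}^D\theta_t^l=1,\qquad\sum_{i=1}^{\tau_t}b_{i,t}=1,\qquad b_{i,t}\le\sum_{l=1}^i\theta_{t-i}^l\quad(i\le t).\end{aligned} \tag{16}$$
Let $C_0=C_0(1)=f_0(-1)$. For $t\ge1$ and $1\le i\le\tau_t$, with $C_{t-1}(0)=\infty$, define
$$C_t(i)=f_t(t-i)+\min\{C_{t-1}(i-1),\ C_{t-1}+\mu_i\},\qquad C_t=\min_iC_t(i). \tag{17}$$

**Theorem 3.** With a blind switch, the optimal cost of the problem of Section II is $c_0+T\lambda_D+C_{T-1}$. It is attained by the predictor controller and a deterministic schedule. Given the coefficients $f_t(t-i)$, this schedule is found from (17) in $O(TD)$ arithmetic operations. The linear program (16) has value $C_{T-1}$ and has a binary optimal solution.

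*Proof:* See Appendix VII-E.

The recursion is of the lot-sizing type [16], and the proof of exactness follows the idea of greedy dual solutions for covering problems [17].

The simulations in [1] mostly use two links, and an explanation was left open there. In steady state, two links suffice.

**Corollary 1.** Let $Q_2$ be a fixed point of (4), and let $W_k=W$ for $k\ge0$, so that $f(i)=f_t(t-i)$ is the same for all $t\ge i$. Let $(i^*,j^*)$ attain
$$\rho=\min_{1\le i\le j\le D}\frac{\mu_i+f(i)+\dots+f(j)}{j-i+1}. \tag{18}$$
Then $C_{T-1}=\rho T+O(1)$ as $T\to\infty$. The schedule that uses link $i^*$ at the multiples of $j^*-i^*+1$, and link $D$ otherwise, is within $O(1)$ of the blind optimum.

*Proof:* See Appendix VII-E.

## IV. Examples

Both examples use $A=B=Q_1=1$ and $R=Q_2=2$. Then $P_t=2$ and $K_t=1$ for all $t<T$.

### A. Example 1: Informed Switch

Let $w_k\sim\mathcal N(0,1)$ and $\Lambda=[2,\,1.5,\,1]^\top$. Then $\delta=1-\sqrt{2/(\pi e)}\approx0.516$, which exceeds $\lambda_1-\lambda_2$. The predictor controller is therefore strictly suboptimal for every $T\ge4$.

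Now let $w_k=\pm1$ with equal probabilities and $\Lambda=[2,1]^\top$. For $k\le T-3$, the part of $H_k$ that depends on $z_2$ is $\mathsf E\min\{1,(z_2+w_k)^2\}$. It equals $1$ at $z_2=0$ and $1/2$ at $z_2=\pm1$. Thus Theorem 2(a) does not extend to all symmetric noise, as may be expected from [9].

### B. Example 2: Blind Switch

Take $W=5$ and the prices $\Lambda=[20,13,8,2,1]^\top$ used in [1]. Then $f(i)=5i$, and (18) gives $\rho=49/3$ at $(i^*,j^*)=(1,3)$. Up to a bounded loss, it is optimal to use link 1 at every third step and link 5 otherwise.

## V. Conclusion

For lossless links with deterministic delays and fixed prices, the separation of [1] extends to a switch that observes the state and to independent non-Gaussian disturbances. The feedback gain is unchanged. The predictor acquires a correction, which is computed together with the switching rule by a dynamic program of dimension $m(D-1)$. With three or more links, this correction can be necessary even for a scalar Gaussian plant. For a blind switch, no integer programming is needed.

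## VI. Discussion

### A. Stability Analysis

The error bound in [1] holds for every schedule, but it grows exponentially with $D$ when $A$ has spectral radius above one. The optimal informed pair admits a bound that does not involve $D$.

**Corollary 2.** Let $Q_2$ be a fixed point of (4) whose gain $L$ makes $A-BL$ Schur stable, and let $\operatorname{tr}W_k\le\bar w$ for all $k$. Under the pair of Theorem 1(b),
$$\max_{0\le k\le T}\mathsf E|x_k|^2\le M(\bar w+\mu_1),$$
where $M$ depends only on $A,B,R,Q_2$.

*Proof:* Appendix VII-C shows that $\varepsilon_k=z_1^{k-1}+K_kw_{k-1}$ with $|z_1^{k-1}|^2\le\mu_1$. The matrices $\Gamma_k$ and $K_k$ are constant for $k<T$, and
$$x_{k+1}=(A-BL)x_k+B\Gamma_k^{-1/2}\varepsilon_k+w_k.$$
The claim follows from Minkowski's inequality and $\sum_j\|(A-BL)^j\|<\infty$. ∎

### B. Limitations

The recursion (7)–(8) has a continuous state, and we do not claim that it can be solved in time polynomial in $mD$. Proposition 2 uses the fact that delivery times are known when a packet is sent, so random delays and losses are not covered.

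## VII. Appendix

### A. Proof of Proposition 1

We use the following selection theorem [18, Proposition 7.33]. If $X$ is metrizable, $Z$ is compact metrizable and $F$ is continuous on $X\times Z$, then some Borel map $X\to Z$ attains $\min_zF(x,z)$ for every $x$.

Let $\mathbb S=\mathbb R^m\cup\{\infty\}$ be the one-point compactification, with $\infty+v=\infty$ and $|\infty|^2=+\infty$. Call a real function on a power of $\mathbb S$ *regular* if it is continuous and does not decrease when an argument is replaced by $\infty$. The constant $V_{T-1}$ is regular.

Suppose that $V_{k+1}$ has a regular extension. By bounded convergence, the expectation $G(z_2,\dots,z_D)$ in (7) is regular. By compactness, its partial minima over trailing arguments are regular, and they have Borel minimizers. Replacing each infinite entry of a minimizer by $0$ does not increase $G$. This gives finite Borel minimizers, and for $i=1$ we also take $z_1=0$.

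Finally, $V_k$ is the minimum of the constant $\lambda_1+\min G$ and of finitely many functions of the form $\lambda_i+|q_1|^2+(\text{a partial minimum of }G)$. Hence it is regular, and in particular bounded. ∎

The same description shows that
$$H_k^i(q_1,\dots,q_{i-1})\ge|q_1|^2+H_k^1\qquad(i\ge2). \tag{19}$$

### B. Proof of Proposition 2

(a) Let $Y_t^k$ be the sublist of $Y_t$ with stamps at most $k$. The delays are deterministic, so $Y_t^k$ is $\mathcal F_k$-measurable even when $t>k$. Define
$$p_t^k=g_t(Y_t^k)\quad(t<T),\qquad p_t^k=0\quad(t\ge T).$$
We have $Y_{k+1}^k=Y_{k+1}$, and $Y_t^k=Y_t^{k-1}$ for $t<k+d_k$. This gives (13).

(b) Regard the link choices as given functions of the disturbances. We construct a trajectory and a plan recursively. At time $k$, define $z^k$ by (10), let $p^k$ be the input sequence with these predicted residuals, and apply $u_{k+1}=p_{k+1}^k$. The first $d_k-1$ entries of $z^k$ and $q^k$ agree, so triangularity gives (13). It remains to show that these inputs obey (11).

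Fix $t$, and let $s=\sigma_t$ and $i=d_s$, so that $s+i\le t\le s+D$. If $s<j<r\le t$, then packet $j$ has not arrived by time $r$, and hence $p_r^j=p_r^{j-1}$. Therefore
$$u_r=p_r^{r-1}=p_r^s\qquad(s<r\le t).$$
By the definition of $z^s$, it follows that
$$z^s_{r-s}=\Gamma_r^{1/2}\big(u_r+L_r\tilde x_{r|s}\big)\qquad(s<r\le t).$$
For $r<s+i$, this says that $\tilde q_{r-s}=z^s_{r-s}=q^s_{r-s}$. Thus $z^s=\eta_s^i(\tilde q_1,\dots,\tilde q_{i-1})$, and the case $r=t$ is (11).

Since (11) determines $u_t$ from $Y_t$ and earlier inputs, the constructed trajectory is the closed-loop trajectory. ∎

### C. Proof of Theorem 1

*Lower bound.* Take a pair with square integrable inputs and arbitrary payloads, and a plan for it. The state $x_k$ differs from its prediction at time $k-1$ by $w_{k-1}$. Under the same inputs, the predictions of $x_{k+j}$ made at times $k$ and $k-1$ therefore differ by $A^jw_{k-1}$. Hence (9) holds for $0\le k\le T-1$. Moreover,
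$$z_j^k=q_j^k\quad(j<d_k),\qquad\varepsilon_{k+1}=z_1^k+K_{k+1}w_k.$$
Since $w_k$ has zero mean and is independent of $z^k$,
$$\mathsf E|\varepsilon_{k+1}|^2=\mathsf E|z_1^k|^2+\operatorname{tr}(K_{k+1}W_kK_{k+1}^\top),\qquad \mathsf EH_k(z^k)=\mathsf E|z_1^k|^2+\mathsf EV_{k+1}(q^{k+1}).$$
All terms are finite because $V_{k+1}$ is bounded. Define
$$\Delta_{-1}=H_{-1}(z^{-1})-H_{-1}^1,\qquad\Delta_{T-1}=\theta_{T-1}^\top\Lambda-\lambda_D,$$
$$\Delta_k=\theta_k^\top\Lambda+H_k(z^k)-V_k(q^k)\qquad(0\le k\le T-2).$$
These quantities are nonnegative, because $\theta_k^\top\Lambda\ge\lambda_{d_k}$ and $H_k(z^k)\ge H_k^{d_k}(q_1^k,\dots,q^k_{d_k-1})$. When their expectations are added, the terms $V_k$ cancel, and (5) gives
$$J=c_1+H_{-1}^1+\sum_{k=-1}^{T-1}\mathsf E\Delta_k. \tag{20}$$
By Proposition 2(a), every pair therefore costs at least $c_1+H^1_{-1}$.

*Attainment.* By Proposition 2(b), the pair in (b) has a plan that satisfies (9) and (10). Its predicted residuals are thus the vectors computed by the switch, and every $\Delta_k$ vanishes.

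If $d_k=1$, then $z_1^k=0$. If $d_k\ge2$, comparison with link 1 and (19) give $|z_1^k|^2\le\mu_1$. Hence every $\varepsilon_t$ is square integrable. By induction, so are $x_t$ and $u_t=\Gamma_t^{-1/2}\varepsilon_t-L_tx_t$. Now (20) proves (a) and (b).

*Certainty equivalence.* We adapt the argument of [3], [4]. Take an optimal pair, and keep its link choices and payloads fixed as functions of the disturbances. With $\beta_0=0$, define
$$u_t'=u_t-L_t\beta_t-\Gamma_t^{-1/2}\mathsf E[\varepsilon_t|Y_t],\qquad\beta_{t+1}=A\beta_t+B(u'_t-u_t).$$
Then $u'_t$ is a square integrable function of $Y_t$. The new state is $x_t+\beta_t$, and the new residual is $\varepsilon_t-\mathsf E[\varepsilon_t|Y_t]$. By (5), the cost falls by $\sum_t\mathsf E\big|\mathsf E[\varepsilon_t|Y_t]\big|^2$.

The payloads now differ from the new states, but the lower bound in (a) still applies. Hence $\mathsf E[\varepsilon_t|Y_t]=0$, which is the first identity in (12). Then $\varepsilon_t=K_te_t$, and (5) gives the second. ∎

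### D. Proof of Theorem 2

We use a consequence of Anderson's theorem [19]. If $\xi$ is a centered Gaussian vector and $h$ is bounded, continuous and nondecreasing, then $\mathsf Eh(|cz+\xi|)$ is nondecreasing in $c\ge0$ for every vector $z$.

(a) For $k\le T-2$ we have $V_k(q)=H_k^1+\lambda_2+\min\{\mu_1,|q_1|^2\}$, and $V_{T-1}$ is constant. Thus $z_2=0$ minimizes (7) for every $z_1$, and all rewritten entries may be taken to be zero. Then (9) reads $q_1^k=K_{k+1}Aw_{k-1}$, and Theorem 1(b) gives the claim.

(b) The assumptions give $P_t>0$ for all $t\le T$, and hence $K_t\neq0$ for $t<T$.

By Proposition 2(b), the predictor controller with any switch has a plan whose rewritten entries are zero. If these entries are fixed at zero in (7)–(8), we obtain a recursion with finitely many actions. The derivation of (20), applied to that recursion, shows that a best switch for the predictor controller exists.

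Suppose that its cost is $J^*$. Then all the $\Delta_k$ in (20), for the original recursion, vanish almost surely. We derive a contradiction in four steps.

*Step 1: only links 1 and $D$ can be optimal.* For $0\le r\le T-3$, (8) and (19) give
$$\lambda_D+H_{r+1}^1+\min\{\mu_1,q_1^2\}\le V_{r+1}(q)\le\lambda_1+H^1_{r+1}.$$
The left inequality and Anderson's theorem give $H_r^1\ge\lambda_D+H_{r+1}^1+\delta$. The right inequality then gives
$$\lambda_D+H_r^D(q)\le\lambda_1-\delta+q_1^2+H_r^1. \tag{21}$$
This also holds for $r=T-2$, since $H^D_{T-2}(q)=q_1^2+H^1_{T-2}$ and $\delta\le\mu_1$.

By (14), (19) and (21), link $D$ is strictly better than links $2,\dots,D-1$. It is also strictly better than link 1 whenever $q_1^2<\delta$.

*Step 2: a point at which zero must be an optimal entry.* Let $k=T-1-D\ge0$. As long as only link $D$ has been used, $q^r$ is linear in the disturbances. By Step 1 and induction, there is an open ball $U$ about the origin such that $d_0=\dots=d_k=D$ for almost every $(w_{-1},\dots,w_{k-1})\in U$. On this event, (9) gives $z_D^k=0$ and
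$$z_j^k=K_{k+j}\sum_{l=\max\{-1,\,k+j-D\}}^{k-1}A^{k+j-1-l}w_l\qquad(j<D).$$
Since $\Delta_k=0$, this linear function of the disturbances satisfies $H_k(z^k)=H_k^D(z_1^k,\dots,z^k_{D-1})$ almost everywhere on $U$. By continuity, it does so everywhere on $U$.

The assumptions on $D$ and $T$ give $-1\le k+2-D\le k-1$. Choose a point of $U$ at which only $w_{k+2-D}$ is nonzero. It yields a vector
$$\bar z=(\bar z_1,\zeta,0,\dots,0),$$
and we can arrange that $\zeta^2<\delta$ and $\zeta K_{k+2}A>0$. No change in the last entry of $\bar z$ decreases $H_k$.

*Step 3: an optimal continuation from $\bar z$.* By the telescoping in Appendix VII-C, $H_k(z)$ is the least expected value of
$$\sum_{r=k}^{T-2}|z_1^r|^2+\sum_{r=k+1}^{T-1}\lambda_{d_r}$$
over adapted choices of links and rewritten entries, subject to (9) and $z^k=z$. Entries that refer to times $T$ or later do not affect this cost. When link $D$ is used at a time $r\ge k+1$, we may therefore set $z_D^r=0$.

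Let $\omega_{k+1}=w_k$ and $\omega_{r+1}=A\omega_r+w_r$, and write $\bar q^r(\omega)=(K_{r+j}A^j\omega)_{j=1}^{D-1}$. Starting from $\bar z$, and until link 1 is used,
$$q^{k+1}=\bar q^{k+1}(\omega_{k+1})+(\zeta,0,\dots,0),\qquad q^r=\bar q^r(\omega_r)\quad(r\ge k+2).$$
Put $v_r(\omega)=V_r(\bar q^r(\omega))$ and $\phi_r(\omega)=\mathsf Ev_{r+1}(A\omega+w_r)$. By Step 1, for $k+1\le r\le T-2$,
$$v_r(\omega)=\min\big\{\lambda_1+H_r^1,\ \lambda_D+(K_{r+1}A\omega)^2+\phi_r(\omega)\big\}.$$
By backward induction and Anderson's theorem, $v_r$ and $\phi_r$ are continuous, even and nondecreasing in $|\omega|$. Consequently, the following rule is optimal up to the first use of link 1.

- At time $k+1$, use link $D$ exactly when $\psi(\omega_{k+1})<\kappa$, where $\psi(\omega)=(\zeta+K_{k+2}A\omega)^2+\phi_{k+1}(\omega)$ and $\kappa=\mu_1+H_{k+1}^1$.
- At time $r=k+2,\dots,T-2$, use link $D$ exactly when $|\omega_r|<\gamma_r$, for a finite threshold $\gamma_r$.

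Step 1 gives $\gamma_r>0$ and $\psi(0)<\kappa$.

Let $N$ be the event that link $D$ is used at all of these times, and let $X=K_{T-1}A\omega_{T-2}$. Replace the last entry of $\bar z$ by $y$, and keep all later links and rewritten entries unchanged. The modified entry refers to time $T-1$. It is erased outside $N$, and on $N$ it changes $z_1^{T-2}$ from $X$ to $X+y$. The expected cost thus changes by $\mathsf E[(2yX+y^2)\mathbf 1_N]$. By Step 2, this is nonnegative for every $y$, so
$$\mathsf E[X\mathbf 1_N]=0. \tag{22}$$

*Step 4: (22) is false.* Let $\pi_r$ be the density of $w_r$, and let $h_{T-2}(\omega)=K_{T-1}A\omega$. For $r=T-3,\dots,k+1$, define
$$h_r(\omega)=\int_{-\gamma_{r+1}}^{\gamma_{r+1}}h_{r+1}(v)\,\pi_r(v-A\omega)\,dv.$$
If $h_{r+1}$ is odd, then
$$h_r(\omega)=\int_0^{\gamma_{r+1}}h_{r+1}(v)\big[\pi_r(v-A\omega)-\pi_r(v+A\omega)\big]dv.$$
For $v>0$, the bracket has the sign of $A\omega$. By induction, each $h_r$ is odd and has a constant nonzero sign on $(0,\infty)$.

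Since $\zeta K_{k+2}A>0$, we have $\psi(-\omega)<\psi(\omega)$ for $\omega>0$. Pairing $\omega$ with $-\omega$ gives
$$\mathsf E[X\mathbf 1_N]=\mathsf E\big[h_{k+1}(w_k)\mathbf 1\{\psi(w_k)<\kappa\}\big]=-\int_0^\infty h_{k+1}(\omega)\,\mathbf 1\{\psi(-\omega)<\kappa\le\psi(\omega)\}\,\pi_k(\omega)\,d\omega.$$
On $[0,\infty)$, the function $\psi$ is continuous, strictly increasing and unbounded. Hence $\psi(\omega^*)=\kappa$ for some $\omega^*>0$, and $\psi(-\omega^*)<\kappa$. The indicator therefore equals one on an interval to the right of $\omega^*$. The integral is nonzero, which contradicts (22). ∎

### E. Proofs of Theorem 3 and Corollary 1

*Step 1: reduction to schedules.* Fix a blind pair of finite cost and a stamp $s\ge-1$. Consider an auxiliary run, with the same policies and disturbances, in which all packets with stamps above $s$ are discarded. Its inputs and its link choices $\bar d_j$ are $\mathcal F_s$-measurable. By induction on time, the two runs agree before $\nu=\min_{j>s}(j+\bar d_j)$. In the true run, the first packet with a stamp above $s$ arrives at time $\nu$.

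Thus $\{\sigma_t=s\}=\{s+d_s\le t<\nu\}$ belongs to $\mathcal F_s$. On this event, $\varepsilon_t$ is the sum of an $\mathcal F_s$-measurable vector and $K_t\sum_{j=s}^{t-1}A^{t-1-j}w_j$. It follows from (5) that
$$J\ge c_0+T\lambda_D+\mathsf E\sum_{t=0}^{T-1}\big[\mu_{d_t}+f_t(\sigma_t)\big].$$
Equality holds for the predictor controller and a deterministic schedule with one link at each time.

Every realization gives a binary feasible point of (16), namely $\theta_t^l=\mathbf 1\{l=d_t\}$ and $b_{i,t}=\mathbf 1\{i=t-\sigma_t\}$. Its objective value is the sum above. It therefore suffices to find a schedule of value at most $C_{T-1}$, and to show that (16) has value at least $C_{T-1}$.

*Step 2: the schedule.* Trace the minimizing branches of (17) backward from $C_{T-1}$. Start a block at time $0$ and at every time at which the second branch is taken. Within a block, the stamp $s=t-i$ is constant. A block that begins at $t_1$ contributes $\mu_{t_1-s}+\sum_tf_t(s)$ to $C_{T-1}$. The only exception is the first block, which has stamp $-1$ and no price.

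Send each stamp $s\ge0$ that occurs on the fastest of the links $t_1-s$ of its blocks. Send all other stamps on link $D$. Then $\sigma_t\ge s$ throughout each block, so the schedule has value at most $C_{T-1}$. The whole computation takes $O(TD)$ operations.

*Step 3: a dual certificate.* Let $y_0=C_0$ and $y_t=C_t-C_{t-1}$. For $t-\tau_t\le s<t$, let $S_t(s)=C_t(t-s)-C_t\ge0$, and put $S_t(t)=\infty$. For $t\ge1$, (17) becomes
$$y_t-f_t(s)=\min\{S_{t-1}(s),\mu_{t-s}\}-S_t(s). \tag{23}$$
Let $\hat s_t$ be the largest zero of $S_t$. We claim that for $t\ge1$,
$$f_t(\hat s_t)\le y_t\le f_t(\hat s_{t-1}),\qquad\hat s_t\ge\hat s_{t-1}. \tag{24}$$
The first inequality is immediate from (23). For the other two, there are two cases.

- If $\hat s_{t-1}=t-1-D$, then $\hat s_t>\hat s_{t-1}$. Since $\mu_D=0$, (23) gives $y_t\le f_t(t-D)\le f_t(\hat s_{t-1})$.
- Otherwise (23) applies to $s=\hat s_{t-1}$ and gives $y_t-f_t(\hat s_{t-1})=-S_t(\hat s_{t-1})\le0$. If equality holds, then $\hat s_t\ge\hat s_{t-1}$ by maximality. If not, then $f_t(\hat s_t)<f_t(\hat s_{t-1})$, and so $\hat s_t>\hat s_{t-1}$.

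This proves (24). In particular, $y_t\le f_t(-1)$ for all $t$.

Now fix $s\ge0$. If $y_t<f_t(s)$ for some $t$, then (24) gives $\hat s_t>s$, and hence $y_r\le f_r(\hat s_{r-1})\le f_r(s)$ for all $r>t$. Thus no positive term of the sequence $y_t-f_t(s)$ follows a negative one. A sum of its positive parts over an interval is therefore a sum of its terms over an initial subinterval. Telescoping (23) over that subinterval gives, for each link $l$,
$$\sum_{t=s+l}^{\min\{s+D,\,T-1\}}\big(y_t-f_t(s)\big)_+\le\mu_l. \tag{25}$$

Let $(\theta,b)$ be feasible for (16). Since $\sum_ib_{i,t}=1$,
$$\sum_{t,i}f_t(t-i)b_{i,t}\ge\sum_ty_t-\sum_{t,i}b_{i,t}\big(y_t-f_t(t-i)\big)_+\ge C_{T-1}-\sum_{s\ge0}\sum_l\mu_l\theta_s^l.$$
In the last step, the terms with $t-i=-1$ vanish, and the others are bounded using $b_{i,t}\le\sum_{l\le i}\theta^l_{t-i}$ and (25). This proves Theorem 3. ∎

*Proof of Corollary 1.* A block in Step 2 with a stamp $s\ge0$ contributes $\mu_i+f(i)+\dots+f(j)$ for some $i\le j\le D$. This is at least $\rho$ times its length. The stamp $-1$ occurs only at times $t<D$, so $C_{T-1}\ge\rho(T-D)$.

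Let $h=j^*-i^*+1$. Under the periodic schedule, $t-\sigma_t\le i^*+((t-i^*)\bmod h)$ for all $t\ge i^*$. Each full period thus costs at most $\rho h$, and the value of the schedule is at most $\rho T+O(1)$. ∎
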